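\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}

\begin{document}

\title{Expected Number of Vertices of a Simplex Slice,\\ with Two Sharp Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can random slices of a simplex be more complicated than those of a cube? For $k$-dimensional slices with a fixed orientation and a uniformly random translation, a cube gives $2^k$ vertices on average. We prove that a simplex of any dimension gives at most $2^k$, and we find all cases of equality. For the same distribution we prove two sharp lower bounds: repeatedly cutting vertices off a cube never brings the average below $2^k$, and the hyperplane slices of a centrally symmetric $n$-polytope have at least $2(n-1)$ facets on average.
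\end{abstract}

When an average comes out the same in every dimension, one wonders whether it is peculiar to one object or marks a boundary between families of them. Swan \cite{Swan} found such an average: a random $k$-dimensional slice of a hypercube has $2^k$ expected vertices, whatever its orientation. This note asks how far that number can be moved by changing the polytope. It turns out to be the exact ceiling for simplices and the exact floor for cubes with vertices cut off. For hyperplane slices, the cube also minimizes the expected number of facets among centrally symmetric polytopes.

Let $P$ be a convex polytope of dimension $n$, let $1\le k<n$, and put $d=n-k$. As in \cite{Swan}, a random slice $P\cap(\tau+L)$ has two ingredients.
\begin{itemize}
\item A fixed $k$-dimensional linear subspace $L$ parallel to $P$. We write $\pi$ for the orthogonal projection along $L$.
\item A point $\tau$ chosen uniformly from $\pi P$.
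\end{itemize}
We denote the expected number of vertices by $\#(P,L)$. It is unchanged when an invertible affine map is applied to $P$ and $L$. We will prove the following statements for every $L$, so the inequalities also hold when $L$ is first chosen at random.
\begin{itemize}
\item[(A)] If $P$ is a simplex, then $\#(P,L)\le 2^k$. Equality holds exactly when $L$ lies in the span of some vectors parallel to pairwise disjoint faces of $P$, one vector for each face.\footnote{We count $P$ itself as a face, which matters only for $k=1$.} Such an $L$ exists exactly when $n\ge 2k-1$.
\item[(B)] If $P$ is obtained from a parallelotope by cutting off finitely many vertices, one after another, then $\#(P,L)\ge 2^k$.
\item[(C)] If $P$ is centrally symmetric and $k=n-1$, then the expected number of facets of the slice is at least $2k$. If in addition $P$ is simple and $n\le4$, then $\#(P,L)\ge2^k$.
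\end{itemize}
To cut off a vertex is to intersect with a closed half-space that misses this vertex and has all the others in its interior. The cube gives equality in (B) and (C) for every orientation.

For comparison, every $k$-polytope with at most $n+1$ facets is affinely equivalent to a slice of the $n$-simplex. For fixed $k$, an individual slice can thus have on the order of $n^{\lfloor k/2\rfloor}$ vertices. On the other side, B\'ar\'any and Lov\'asz \cite{BL} proved that a simple centrally symmetric $k$-polytope has at least $2^k$ vertices, but off-center slices need not be symmetric and can be simplices. B\'ar\'any and Domokos \cite{BD} study the polytopes whose average over parallel hyperplanes is independent of the direction. Schange \cite{Schange} computes expected face numbers for certain simplices in a different model, with random flats through a fixed point.

We begin as Swan does. Discard the null set of $\tau$ lying in the image of a face of dimension less than $d$, or of a $d$-face on which $\pi$ is not injective. For all other $\tau$, the vertices of the slice correspond to the $d$-faces $F$ with $\tau\in\pi F$. Writing $|\cdot|$ for $d$-dimensional volume, we get
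\begin{equation}\label{ratio}
\#(P,L)=\frac{1}{|\pi P|}\sum_{\dim F=d}|\pi F|,
\end{equation}
which is continuous in $L$. So (A) can itself be read as a lower bound: \emph{the convex hull of $d+1+k$ points in $\R^d$ has at least $2^{-k}$ times the total volume of the $d$-simplices that they span.}

To prove (A), put $m=n+1$ and take the simplex
\[
\Delta=\{z\in\R^m : z_i\ge0,\ z_1+\dots+z_m=1\}.
\]
Write $L=\{(b_1\cdot y,\dots,b_m\cdot y):y\in\R^k\}$. The vectors $b_i$ span $\R^k$ and sum to zero. We call such a family $b$ \textit{balanced}. The $d$-faces of $\Delta$ are the sets $F_I=\{z\in\Delta:z_i=0\text{ for }i\in I\}$, where $I$ has $k$ elements. They satisfy
\[
|\pi F_I|=\kappa\,|\det b_I|,
\]
where $b_I$ is the matrix of the $b_i$ with $i\in I$, and $\kappa>0$ does not depend on $I$. Indeed, take a $(d+1)\times m$ matrix with kernel $L$ and first row $(1,\dots,1)$. Then $|\pi F_I|$ is proportional to the absolute value of its minor on the columns outside $I$, and complementary minors of orthogonal subspaces are proportional up to sign.

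Call $g\in\R^k$ \textit{generic} if it lies in no subspace spanned by fewer than $k$ of the $b_i$, and fix such a $g$. Call a $k$-set $I$ \textit{good} if $g$ is a positive combination of the $b_i$ with $i\in I$. A vertex of a slice lying on $F_I$ minimizes $g\cdot y$ on that slice exactly when $I$ is good, and almost every slice has exactly one such vertex. Hence the sets $\pi F_I$ with $I$ good tile $\pi\Delta$. If we put
\[
T(b)=\sum_{I}|\det b_I|,\qquad N(b)=\sum_{I\text{ good}}|\det b_I|,\qquad \delta(b)=N(b)-2^{-k}T(b),
\]
then $|\pi\Delta|=\kappa N(b)$ and
\begin{equation}\label{TN}
\#(\Delta,L)=T(b)/N(b).
\end{equation}
In particular, $N(b)$ is independent of $g$ and continuous in $b$.

Both (A) and (B) will come from two inequalities for balanced families. The first is
\begin{equation}\label{main}
\delta(b)\ge0.
\end{equation}
For the second, suppose that $k\ge2$ and $b_1\ne0$, and let $\bar b$ be the balanced family obtained by projecting $b_2,\dots,b_m$ onto the $(k-1)$-dimensional space $b_1^\perp$. Then
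\begin{equation}\label{mono}
\delta(b)\ge\|b_1\|\,\delta(\bar b).
\end{equation}
By continuity and scaling, it suffices to prove both when all $b_i$ lie in $\Z^k$. We assume this for now.

The main tool is the zonotope $Z=[0,b_1]+\dots+[0,b_m]$. Its volume is $T(b)$ by Shephard's formula \cite{Shephard}, and $Z=-Z$ because the $b_i$ sum to zero. Let $W$ be the interior of $\frac12Z$, so that $\vol W=2^{-k}T(b)$. For $s\in\R^k$ put
\[
X=\Z^k\cap(W+s).
\]
We will show that $X$ has at most $N(b)$ points, by finding $N(b)$ points of $(\mathbb{C}\setminus\{0\})^k$ on which the monomials $t^x=t_1^{x_1}\cdots t_k^{x_k}$ with $x\in X$ are linearly independent.

These lattice points have a history. Beukers \cite{Beukers} attaches to them linearly independent solutions of a hypergeometric system whose rank is a volume, and they also index the complement components of a lopsided coamoeba \cite{FJ}. So the bound on the size of $X$ is known in substance, and \eqref{main} could be extracted from it by averaging, although we have not seen this done.\footnote{Two special cases of \eqref{main} are classical. For $k=2$ it is the Brunn--Minkowski inequality for a polygon and its reflection, as shown below. For the arcs of an Eulerian digraph it follows from the matrix-tree theorem and the Ostrowski--Taussky determinant inequality.} The proof below is elementary, and it also gives \eqref{mono}, on which the equality cases and (B) depend. Its key formula \eqref{nodes} is a variant of the residue formula of Szenes and Vergne \cite{SV}, which we derive by a signed decomposition in the manner of Lawrence \cite{Lawrence}.

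Choose $\xi_1,\dots,\xi_m>0$ and put $c_i=e^{-\xi_i}$. For $x\in\Z^k$ define
\[
E(x)=\sum c_1^{\nu_1}\cdots c_m^{\nu_m},
\]
where the sum is over all nonnegative integer vectors $\nu$ with $\sum\nu_ib_i=x$. For good $I$ and $j\notin I$, write $b_j=\sum_{i\in I}\beta_{ij}b_i$ and put
\[
\sigma_{Ij}=\xi_j-\sum_{i\in I}\beta_{ij}\xi_i,\qquad D_I=\{j\notin I:\sigma_{Ij}<0\}.
\]
We take $\xi$ generic, so that no $\sigma_{Ij}$ is zero. Let $\Omega_I$ be the set of $t\in(\mathbb{C}\setminus\{0\})^k$ with $t^{b_i}=c_i$ for all $i\in I$. It is a coset of the character group of $\Z^k/\sum_{i\in I}\Z b_i$, so it has $|\det b_I|$ elements. The pairs $(I,t)$ with $I$ good and $t\in\Omega_I$ will be called \textit{nodes}. There are $N(b)$ of them. We claim that for every lattice point $x$ in the interior of $Z$,
\begin{equation}\label{nodes}
E(x)=\sum_{I\text{ good}}\frac1{|\det b_I|}\sum_{t\in\Omega_I}\frac{t^x}{\prod_{j\notin I}(1-c_jt^{-b_j})}.
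\end{equation}

To see this, consider the polyhedron
\[
Q=\Bigl\{p\in\R^m:p_i\ge0,\ \sum p_ib_i=g\Bigr\},
\]
which is nonempty because the $b_i$ positively span $\R^k$. For a set $S$ of indices, let $Q_S$ be the face on which $p_j=0$ for all $j\in S$. Take any integer vector $\nu$ with $\sum\nu_ib_i=x$, and let $R=\{j:\nu_j<0\}$. We first show that
\begin{equation}\label{euler}
\sum_{S\subseteq R,\ Q_S\ne\emptyset}(-1)^{|S|}=
\begin{cases}1&\text{if }R=\emptyset,\\0&\text{otherwise.}\end{cases}
\end{equation}
The first case is clear, so let $R\ne\emptyset$. Since $-x$ is also interior to $Z$, we can write $-x=\sum\theta_ib_i$ with $0<\theta_i<1$. The vector $z=\nu+\theta$ satisfies $\sum z_ib_i=0$, and its coordinates are negative on $R$ and positive elsewhere. Every line with direction $z$ that meets $Q$ therefore has a last point $p$ in $Q$. The set $R_p=\{j\in R:p_j=0\}$ is nonempty, and for $S\subseteq R$ the line meets $Q_S$ exactly when $S\subseteq R_p$. So if we project along $z$, the indicator functions of the images of the $Q_S$, taken with signs $(-1)^{|S|}$, sum to zero. Whenever a linear combination of indicator functions of nonempty closed convex sets vanishes, its coefficients sum to zero; this is the existence of the Euler characteristic \cite[Section I.7]{Barvinok}. That proves \eqref{euler}.

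Next we regroup the left side of \eqref{euler}. Since $g$ is generic, the vertices of $Q$ correspond to the good sets $I$. Near the vertex $I$, the polyhedron is an orthant in the coordinates $p_j$ with $j\notin I$, and $\xi\cdot p$ is a constant plus $\sum_{j\notin I}\sigma_{Ij}p_j$. As $\xi$ is positive and generic, each nonempty $Q_S$ has exactly one vertex minimizing $\xi\cdot p$. That vertex is $I$ exactly when $S$ contains $D_I$ and is disjoint from $I$. The contribution of $I$ to \eqref{euler} is thus the sum of $(-1)^{|S|}$ over $D_I\subseteq S\subseteq R\setminus I$. This is $(-1)^{|D_I|}$ if $R\setminus I=D_I$, and zero otherwise. Multiplying by $c^\nu=\prod c_i^{\nu_i}$ and summing over $\nu$ gives
\begin{equation}\label{signed}
E(x)=\sum_{I\text{ good}}(-1)^{|D_I|}\sum_{\nu}c^\nu,
\end{equation}
once we know that the inner sums converge. The inner sum runs over integer vectors with $\sum\nu_ib_i=x$ such that $\nu_j<0$ for $j\in D_I$ and $\nu_j\ge0$ for the other $j\notin I$.

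Fix the $\nu_j$ with $j\notin I$, and put $x'=x-\sum_{j\notin I}\nu_jb_j$. By orthogonality of characters, the average of $t^{x'}$ over $\Omega_I$ equals $\prod_{i\in I}c_i^{\nu_i}$ if $x'=\sum_{i\in I}\nu_ib_i$ with integers $\nu_i$, and equals zero if there are no such integers. The inner sum in \eqref{signed} is therefore the average over $t\in\Omega_I$ of
\[
t^x\prod_{j\notin I}\ \sum_{\nu_j}r_j^{\nu_j},\qquad\text{where } r_j=c_jt^{-b_j}.
\]
Here $|r_j|=e^{-\sigma_{Ij}}$, so all these geometric series converge absolutely. Their sums are $-1/(1-r_j)$ for $j\in D_I$ and $1/(1-r_j)$ for the other $j$. This proves \eqref{nodes}.

The two inequalities now follow quickly. For $x,y\in X$, the difference $x-y$ lies in $W-W$, which is the interior of $Z$. By \eqref{nodes},
\[
E(x-y)=\sum_{\text{nodes }(I,t)}w_{I,t}\,t^x\,t^{-y},
\]
with coefficients $w_{I,t}$ that do not depend on $x$ or $y$. As all the $\xi_i$ tend to infinity, the matrix $(E(x-y))_{x,y\in X}$ tends to the identity, so we can choose $\xi$ to make it invertible. If a polynomial $\sum_{x\in X}f_xt^x$ vanishes at every node, then $\sum_xf_xE(x-y)=0$ for all $y\in X$, and hence all $f_x$ are zero. Thus \emph{the monomials $t^x$ with $x\in X$ are linearly independent on the nodes}, and $X$ has at most $N(b)$ points. The average size of $X$ over $s\in[0,1]^k$ is $\vol W=2^{-k}T(b)$, which gives \eqref{main}.

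For \eqref{mono}, first add a large positive multiple of $b_1$ to $g$. Then $g$ is still generic, and a set $I$ containing $1$ is good exactly when $I\setminus\{1\}$ is good for $\bar b$ and the projection of $g$. The nodes with $1\in I$ therefore number $\|b_1\|N(\bar b)$. Consider the polynomials
\[
(t^{b_1}-c_1)\,t^x,\qquad x\in X\cap(X-b_1).
\]
They are linearly independent and use only exponents in $X$, so they remain independent on the nodes. They vanish at the nodes with $1\in I$, so they are independent on the remaining ones. Averaging over $s$ as before, we find that
\[
N(b)-\|b_1\|N(\bar b)\ \ge\ \vol\bigl(W\cap(W-b_1)\bigr).
\]
In passing from $W$ to $W\cap(W-b_1)$, each chord parallel to $b_1$ loses length at most $\|b_1\|$. The projection of $W$ onto $b_1^\perp$ has volume $2^{-(k-1)}T(\bar b)$. So the right side is at least
\[
2^{-k}T(b)-\|b_1\|\,2^{-(k-1)}T(\bar b),
\]
and this is \eqref{mono}. From here on the $b_i$ may again be real.

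By \eqref{TN} and \eqref{main}, the inequality in (A) is proved. We claim that equality holds exactly when, \emph{on every line through the origin, the $b_i$ lying on that line sum to zero}.\footnote{Such families are called quasi-symmetric by \v{S}penko and Van den Bergh \cite{SVdB}, in whose work the half-size zonotope also appears.} Suppose this condition holds. For any $k$ independent lines, exactly one choice of a ray on each gives a cone containing $g$, and each ray carries half the total length of the vectors on its line. Hence $N(b)=2^{-k}T(b)$.

For the converse, suppose that $\delta(b)=0$. There is nothing to prove for $k=1$. For $k=2$, number the nonzero vectors counterclockwise, starting from $g$. Laid end to end, they bound a convex polygon $M$ of area $\frac12\sum_{i<j}\det(b_i,b_j)$. A term of this sum is negative exactly when $\{i,j\}$ is good, so $2\area M=T(b)-2N(b)$. Also $Z=M-M$, because both polygons are centered at the origin and have edges made up of the vectors $\pm b_i$. It follows that
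\[
\delta(b)=\area\bigl(\tfrac12(M-M)\bigr)-\area M.
\]
By the equality case of the Brunn--Minkowski inequality \cite[Section 7.1]{Schneider}, this vanishes only if $M$ is centrally symmetric, which is our condition.

Now let $k\ge3$. Call a subspace \textit{spanned} if it is spanned by some of the $b_i$, and let $\Sigma(U)$ be the sum of the $b_i$ lying in a subspace $U$. Take a spanned hyperplane $H$, with a basis chosen from the $b_i$. Project successively along any $k-2$ vectors of this basis. By \eqref{main} and \eqref{mono}, the resulting planar family has $\delta=0$, so the planar case shows that $\Sigma(H)$ lies in the span of those $k-2$ vectors. These spans have only the origin in common, and so $\Sigma(H)=0$.

We descend from hyperplanes to lines. Suppose that $\Sigma$ vanishes on all spanned subspaces of dimension $r+1\le k-1$, and let $U$ be a spanned subspace of dimension $r$. It lies in $q\ge2$ spanned subspaces $U'$ of dimension $r+1$, and each $b_i$ outside $U$ lies in exactly one of them. Therefore
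\[
0=\sum_ib_i=\Sigma(U)+\sum_{U'}\bigl(\Sigma(U')-\Sigma(U)\bigr)=(1-q)\,\Sigma(U).
\]
By induction, $\Sigma$ vanishes on every line, as claimed.

To translate this condition, group the nonzero $b_i$ by their lines. The condition says that $L$ lies in the span of some vectors of $\R^m$ with disjoint supports, each having coordinate sum zero. These are vectors parallel to disjoint faces of $\Delta$. At least $k$ of them are needed, and each support has at least two elements, so $m\ge2k$. If $m\ge2k$, the directions of $k$ disjoint edges span such an $L$. This completes the proof of (A).

We turn to (B), which is trivial for $k=1$. For $k\ge2$, put
\[
\Phi(P)=\sum_{\dim F=d}|\pi F|-2^k|\pi P|,
\]
so that $\#(P,L)\ge2^k$ exactly when $\Phi(P)\ge0$. Swan's theorem says that $\Phi=0$ for a parallelotope. Cutting off a vertex preserves simplicity, so it is enough to show that $\Phi(P')\ge\Phi(P)$ whenever $P'$ is obtained from a simple polytope $P$ by one cut.

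The piece removed is a simplex $\Delta$, which shares a facet $G$ with $P'$. We identify $\Delta$ with the standard simplex so that $G$ is the facet $z_1=0$. By continuity we may assume that $L$ is not parallel to $G$, that is, $b_1\neq0$. Convexity gives $\pi P'\cap\pi\Delta=\pi G$, and hence
\[
|\pi P'|=|\pi P|-|\pi\Delta|+|\pi G|.
\]
In the sum over $d$-faces, the cut removes the $d$-faces of $\Delta$ not contained in $G$ and adds those of $G$. The sum over all $d$-faces of $\Delta$ is $\kappa T(b)$, and the sum over those of $G$ is $\kappa\|b_1\|T(\bar b)$. The tiling by good sets, applied to $\Delta$ and to $G$, gives $|\pi\Delta|=\kappa N(b)$ and $|\pi G|=\kappa\|b_1\|N(\bar b)$. Altogether,
\begin{align*}
\Phi(P')-\Phi(P)&=\kappa\bigl(2\|b_1\|T(\bar b)-T(b)\bigr)+2^k\kappa\bigl(N(b)-\|b_1\|N(\bar b)\bigr)\\
&=2^k\kappa\bigl(\delta(b)-\|b_1\|\,\delta(\bar b)\bigr).
\end{align*}
This is nonnegative by \eqref{mono}, and (B) follows.

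The proof of (C) is independent of the above. Fix a linear functional $u$ on an $n$-dimensional space, and let $w(F)=\max_Fu-\min_Fu$. Let $a_1,\dots,a_m$ be linear functionals that span the dual space, with $m$ now arbitrary. For $h\in[0,\infty)^m$ put
\[
P(h)=\{x:|a_i(x)|\le h_i\text{ for all }i\},\qquad F_i(h)=\{x\in P(h):a_i(x)=h_i\}.
\]
We claim that if all the $F_i(h)$ are nonempty and $v\in P(h)$, then
\begin{equation}\label{facets}
\sum_{i=1}^m w\bigl(F_i(h)\bigr)\ \ge\ 2(n-1)\,u(v).
\end{equation}

We use induction on $m$, for all $n\ge 1$ at once. The case $n=1$, which includes $m=1$, is trivial, so let $n\ge2$. Let $\mathcal C$ be the set of pairs $(h,v)$ satisfying the hypotheses. It is a polyhedral cone, being a projection of the cone of all $(h,v,x_1,\dots,x_m)$ with $v\in P(h)$ and $x_i\in F_i(h)$. It contains no line, because $h\ge0$ and $P(0)=\{0\}$. So every element of $\mathcal C$ is a sum of elements of extreme rays. Since $F_i(h)+F_i(h')\subseteq F_i(h+h')$, the left side of \eqref{facets} is superadditive on $\mathcal C$, while the right side is linear. We may therefore assume that $(h,v)$ spans an extreme ray. There are three cases.
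\begin{itemize}
\item Some constraint $|a_i(x)|\le h_i$ can be deleted without changing $P(h)$. The remaining functionals still span, since $P(h)$ is bounded, and the other faces are unchanged. The $i$th term of \eqref{facets} is nonnegative, so induction applies.
\item No constraint can be deleted, and some $h_i$ is zero. Then $a_i\ne0$, and $F_i(h)=P(h)$ contains $\pm v$, so the $i$th term is at least $2u(v)$. By induction, applied in the kernel of $a_i$, the other terms add up to at least $2(n-2)u(v)$.
\item No constraint can be deleted, and all $h_i$ are positive. For each $i$, take a point that violates only the $i$th constraint, change its sign if necessary, and shrink it until $a_i=h_i$. The other constraints are then strict, so $F_i(h')$ is nonempty for all $h'$ near $h$. For a vector $y$, define $h_i(y)=\pm a_i(v+y)$ if $a_i(v)=\pm h_i$, and $h_i(y)=h_i$ otherwise. Then $(h(y),v+y)\in\mathcal C$ for all small $y$. These pairs fill a neighborhood of $(h,v)$ in an affine space of dimension $n\ge2$. This is impossible on an extreme ray, so the case does not occur.
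\end{itemize}
This proves \eqref{facets}.

Now let $P=-P$ have facets $\pm F_1,\dots,\pm F_m$, let $L$ be the kernel of $u$, and let $v$ maximize $u$ on $P$. The random hyperplane crosses each of $F_i$ and $-F_i$ with probability $w(F_i)/(2u(v))$. By \eqref{facets}, the expected number of facets of the slice is
\[
\frac1{u(v)}\sum_{i=1}^mw(F_i)\ \ge\ 2(n-1).
\]
Equivalently, the Minkowski sum of all the facets of $P$ contains $2(n-1)P$. For $P=[-1,1]^n$, both sides of \eqref{facets} equal $2(n-1)\sum_j|u_j|$, so the bound is attained. A segment or a polygon has as many vertices as facets, and a simple $3$-polytope with $f$ facets has $2f-4$ vertices. Almost every slice of a simple polytope is simple, so the second statement of (C) follows from the first.

Inequality \eqref{main} also extends Swan's theorem for the cube itself. Write $L=\{(a_1\cdot y,\dots,a_n\cdot y):y\in\R^k\}$, take any $\lambda\perp L$, and give $\tau$ a density proportional to $e^{\lambda\cdot\tau}$ on $\pi([-1,1]^n)$. For a $k$-set $I$ and signs $\varepsilon_i$, the face on which $z_i=\varepsilon_i$ for $i\in I$ is hit with probability proportional to
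\[
|\det a_I|\prod_{i\in I}e^{\varepsilon_i\lambda_i}\prod_{j\notin I}\frac{2\sinh\lambda_j}{\lambda_j},
\]
where $\sinh\lambda_j/\lambda_j$ means $1$ if $\lambda_j=0$. Up to a common factor, these numbers are the absolute values of the determinants of the $2n$ vectors
\[
b_i^{\pm}=\pm\frac{\lambda_ie^{\pm\lambda_i}}{2\sinh\lambda_i}\,a_i.
\]
This family is balanced, since its sum is $\sum\lambda_ia_i=0$. Counting the vertices that maximize $g\cdot y$ shows, as in \eqref{TN}, that the expected number of vertices is $T(b)/N(b)\le2^k$. For $\lambda=0$ the vectors come in opposite pairs, and we recover Swan's equality.

It seems plausible that $\#(P,L)\ge2^k$ for every simple centrally symmetric polytope and every $k$. We have proved this here only in the cases covered by (B) and (C). We also have not determined the largest value of $\#(\Delta,L)$ when $n<2k-1$, where (A) shows only that it is less than $2^k$.

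\end{document}
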